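# Heaviside Algebra of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Zhang, Naitzat, and Lim that ReLU networks with integer weights, tropical rational maps, and continuous piecewise linear maps with integer slopes form one family. The proof expands the indicator of the region above a graph as a polynomial in Heaviside functions. This yields a single formula, which can be read as a tropical rational function or as a network. One linear dependence caps the degree of the polynomial, and the cap gives both a bound on depth in terms of the input dimension and the product bound on the number of linear regions. No polytopes, max–min representations, or general position arguments are needed.

## 1. Introduction

Two basic questions about a deep neural network are which functions it can represent and how complicated those functions can be. For networks of rectified linear units (ReLU) with integer weights, Zhang et al. (2018) answered both in the language of tropical geometry. The functions are exactly the tropical rational functions, with a logarithmic bound on depth (their Theorem 5.4). Equivalently, they are the continuous piecewise linear functions with integer slopes (their Proposition 5.5). The number of linear regions is at most a product of binomial sums, one for each hidden layer (their Theorem 6.3).

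Their proofs use three separate tools. A coupled recurrence for three sequences of tropical polynomials converts a network into a tropical quotient. The max–min representation theorem (Tarela & Martínez, 1999; Ovchinnikov, 2002) handles piecewise linear functions. A vertex count for Minkowski sums (Gritzmann & Sturmfels, 1993) bounds the regions. Other treatments also keep the two questions apart. They obtain representations from convex decompositions (Kripfganz & Schulze, 1987) or from the theorem of Wang & Sun (2005), as in Arora et al. (2018), and they count regions through the theory of hyperplane arrangements (Raghu et al., 2017; Montúfar, 2017; Serra et al., 2018).

Our aim is to get all three results from one elementary source. The observation that makes this possible is:

> *whether a point lies above the graph of a continuous piecewise linear function depends only on which of its affine pieces the point lies above.*

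The indicator of the region above the graph is therefore a polynomial in indicators of halfspaces, and every monomial of this polynomial is the indicator of the region above a maximum of pieces. The equivalence follows. A relation of Varchenko & Gelfand (1987) then removes the monomials of high degree. The degree of those that remain bounds depth, and their number bounds regions.

Sections 2 and 3 describe the two kinds of algebra involved, and Section 4 specifies the networks. Section 5 treats the equivalence and Section 6 the linear regions. The proofs are collected in Section B of the supplement. None of them relies on a cited result.

## 2. Tropical algebra

In tropical algebra one writes $u\oplus v=\max\{u,v\}$, $u\odot v=u+v$, and $u\oslash v=u-v$. We only need the functions that these operations define, so we use ordinary notation. Call $x\mapsto \alpha^{\mathsf T}x+b$ *integral affine* if $\alpha\in\mathbb Z^d$ and $b\in\mathbb R$.

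**Definition 2.1.** A *tropical monomial* is an integral affine function with $\alpha\ge 0$. A *tropical polynomial* is the maximum of a finite nonempty set of tropical monomials. A *tropical rational function* is a difference $f\oslash g=f-g$ of tropical polynomials, and a *tropical rational map* has such functions as its coordinates.

Tropical polynomials are closed under ordinary addition, because
$$\max_i u_i+\max_j v_j=\max_{i,j}\,(u_i+v_j).$$
Hence an integer linear combination of tropical rational functions is tropical rational.

**Definition 2.2.** A function $\nu:\mathbb R^d\to\mathbb R$ is *piecewise linear with pieces* $\ell_1,\dots,\ell_r$ if it is continuous, the $\ell_i$ are affine, and $\nu(x)\in\{\ell_1(x),\dots,\ell_r(x)\}$ for every $x$. It has *integer slopes* if the pieces can be chosen integral affine.

This includes every continuous function that is affine on each of finitely many polyhedra covering $\mathbb R^d$. We do not assume such a cover, although Proposition 5.1 shows that one exists.

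## 3. Heaviside functions

Let $a_1,\dots,a_n$ be any affine functions on $\mathbb R^D$. Constant and repeated functions are allowed. We write $[E]$ for $1$ if the statement $E$ holds and $0$ otherwise.

**Definition 3.1.** The *Heaviside functions* of $a_1,\dots,a_n$ are $s_i=[a_i>0]$. For $I\subseteq\{1,\dots,n\}$ put $s_I=\prod_{i\in I}s_i$, with $s_\varnothing=1$. A *cell* is a nonempty set of the form
$$C_S=\{a_i>0 \text{ for } i\in S,\ \ a_i\le 0\text{ for } i\notin S\}.$$

The cells are convex and partition $\mathbb R^D$. The indicator of $C_S$ is
$$\prod_{i\in S}s_i\prod_{i\notin S}(1-s_i).\tag{1}$$
Expanding (1) shows that every integer-valued function that is constant on cells is an integer combination of the $s_I$. The equivalence needs nothing more. For the quantitative statements we discard the long products.

**Lemma 3.1.** *Every $s_I$ is an integer combination of those $s_J$ with $|J|\le D$. In particular, there are at most $\sum_{j=0}^D\binom nj$ cells.*

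For the open chambers of a hyperplane arrangement this is due to Varchenko & Gelfand (1987), and the count is classical (see Zaslavsky, 1975). Our proof finds a missing sign pattern, as in the usual computation of VC-dimension (Dudley, 1978). It then uses that pattern as Smolensky (1997) does in his proof of the Sauer–Shelah lemma.

## 4. Neural networks

We adopt the model of Zhang et al. (2018). An $L$-layer *network* with widths $n_1,\dots,n_L$ is the map $\nu=\nu^{(L)}:\mathbb R^d\to\mathbb R^{n_L}$ defined by
$$\nu^{(0)}(x)=x,\qquad \nu^{(l)}=\max\{A^{(l)}\nu^{(l-1)}+b^{(l)},\ t^{(l)}\}.$$
The maximum is taken coordinatewise, and its first argument is called the *preactivation*. We assume that

- (a) the weight matrices $A^{(l)}$ have integer entries;
- (b) the biases $b^{(l)}$ have real entries;
- (c) the thresholds $t^{(l)}$ have entries in $\mathbb R\cup\{-\infty\}$.

The network has *linear output* if $t^{(L)}=-\infty$. It is a *ReLU network* if, in addition, all its other thresholds are $0$.

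## 5. Heaviside algebra of neural networks

Networks and tropical rational functions are both visibly piecewise linear. So it is enough to find one expression for a piecewise linear function that is of both kinds.

**Proposition 5.1.** *Let $\nu:\mathbb R^d\to\mathbb R$ be piecewise linear with pieces $\ell_1,\dots,\ell_r$. There are integers $c_I$ such that*
$$\nu=\sum_{\varnothing\ne I\subseteq\{1,\dots,r\}}c_I\,\max_{i\in I}\ell_i.\tag{2}$$
*They may be chosen so that $c_I=0$ whenever $|I|>d+1$.*

The $c_I$ are simply the coefficients of $[y>\nu(x)]$ as a polynomial in the functions $[y>\ell_i(x)]$. Section A works out an example.

The statement is that of Wang & Sun (2005), in the form given by Koutschan et al. (2023, Theorem 2.4). Our contribution is the proof. The closest earlier one, by Koutschan et al., starts from the max–min theorem, eliminates the minima, and shortens the maxima by a cancellation identity checked in three cases. That identity comes from the same linear dependence as Lemma 3.1. Here the connectedness of a cell replaces the max–min theorem, and multiplying out replaces the other two steps.

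There are also proofs through Newton polytopes (Hertrich et al., 2021; Bakaev et al., 2025). Our passage from indicators to maxima is an elementary counterpart of the valuation property of support functions used in that line of work. It also resembles the threshold decomposition of stack filters (Wendt et al., 1986).

Formula (2) is already a tropical quotient when the slopes are integers. To read it as a network, we use the familiar knockout tournament (Arora et al., 2018; Zhang et al., 2018), played for all the maxima at once.

**Theorem 5.2 (Equivalence).**

(i) *For $\nu:\mathbb R^d\to\mathbb R^p$ the following are equivalent:*

- (N) *$\nu$ is a network satisfying* (a)–(c);
- (T) *$\nu$ is a tropical rational map;*
- (P) *each coordinate of $\nu$ is piecewise linear with integer slopes.*

*In this case $\nu$ is a ReLU network with at most $\lceil\log_2(d+1)\rceil+1$ layers.*

(ii) *If $f$ and $g$ are tropical polynomials with $r_f$ and $r_g$ monomials, then $f\oslash g$ is a ReLU network with*
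$$L\le\max\{\lceil\log_2r_f\rceil,\lceil\log_2r_g\rceil\}+1.$$

This contains Theorems 5.2 and 5.4 and Proposition 5.5 of Zhang et al. (2018), and (ii) saves one layer over their bound. The depth in (i) is that of Arora et al. (2018), here with integer weights. It cannot be lowered in general, since Haase et al. (2023) show that an integer-weight ReLU network for $\max\{0,x_1,\dots,x_{2^k}\}$ needs more than $k$ hidden layers. With rational weights, by contrast, two hidden layers suffice (Brunck et al., 2026).

The implication (N) $\Rightarrow$ (T), taken alone, already has a short proof by induction on the identity $\max\{f-g,t\}=\max\{f,g+t\}-g$, and we do not claim to shorten it. The saving lies in the theorem as a whole. That induction says nothing about (P), whereas Proposition 5.1 replaces both the induction and the max–min theorem.

## 6. Linear regions of neural networks

A *linear region* of $\nu$ is a maximal connected set on which $\nu$ agrees with an affine map. As usual, only regions with nonempty interior are counted. Section 5 used the size of the sets $J$ in Lemma 3.1, and we now use their number.

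**Theorem 6.1.** *An $L$-layer network on $\mathbb R^d$ with linear output has at most*
$$\prod_{l=1}^{L-1}\sum_{j=0}^d\binom{n_l}{j}$$
*linear regions. If $n_1,\dots,n_{L-1}\le n$, this is $\mathcal O(n^{d(L-1)})$ for fixed $d$ and $L$.*

This is Theorem 6.3 of Zhang et al. (2018), without the hypotheses that $n_l\ge d$ and that the output is scalar. The proof also allows real weights. Multiplying counts layer by layer is the method of Raghu et al. (2017) and Montúfar (2017), which Serra et al. (2018) refined to a sharper bound. We keep that step. The count for one layer, which those works take from the theory of arrangements, is here a by-product of Lemma 3.1.

## 7. Conclusion

A polynomial in Heaviside functions accounts for the tropical description of neural networks. Its monomials are maxima of affine pieces, the signs of its coefficients separate the tropical numerator from the denominator, and its degree controls depth. Counting monomials of low degree bounds the number of linear regions. The argument gives no economical bound on width, since (2) uses all the pieces of a function and ignores any small network that may compute it.

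## References

Arora, R., Basu, A., Mianjy, P., and Mukherjee, A. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

Bakaev, E., Brunck, F., Hertrich, C., Stade, J., and Yehudayoff, A. Better neural network expressivity: subdividing the simplex. Preprint, 2025.

Brunck, F., Hertrich, C., Rueß, K., Stade, J., and Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.

Gritzmann, P. and Sturmfels, B. Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM J. Discrete Math.*, 6, 1993.

Haase, C., Hertrich, C., and Loho, G. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. *ICLR*, 2023.

Hertrich, C., Basu, A., Di Summa, M., and Skutella, M. Towards lower bounds on the depth of ReLU neural networks. arXiv:2105.14835, 2021.

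Koutschan, C., Moser, B., Ponomarchuk, A., and Schicho, J. Representing piecewise linear functions by functions with small arity. arXiv:2305.16933, 2023.

Kripfganz, A. and Schulze, R. Piecewise affine functions as a difference of two convex functions. *Optimization*, 18, 1987.

Montúfar, G. Notes on the number of linear regions of deep neural networks. *SampTA*, 2017.

Ovchinnikov, S. Max–min representation of piecewise linear functions. *Beitr. Algebra Geom.*, 43, 2002.

Raghu, M., Poole, B., Kleinberg, J., Ganguli, S., and Sohl-Dickstein, J. On the expressive power of deep neural networks. *ICML*, 2017.

Serra, T., Tjandraatmadja, C., and Ramalingam, S. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

Smolensky, R. Well-known bound for the VC-dimension made easy. *Comput. Complexity*, 6, 1997.

Tarela, J. M. and Martínez, M. V. Region configurations for realizability of lattice piecewise-linear models. *Math. Comput. Modelling*, 30, 1999.

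Varchenko, A. N. and Gelfand, I. M. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 21, 1987.

Wang, S. and Sun, X. Generalization of hinging hyperplanes. *IEEE Trans. Inform. Theory*, 51, 2005.

Wendt, P. D., Coyle, E. J., and Gallagher, N. C. Stack filters. *IEEE Trans. Acoust. Speech Signal Process.*, 34, 1986.

Zaslavsky, T. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.*, 154, 1975.

Zhang, L., Naitzat, G., and Lim, L.-H. Tropical geometry of deep neural networks. *ICML*, 2018. arXiv:1805.07091.

---

# Supplementary Material: Heaviside Algebra of Deep Neural Networks

## A. Example

Let $\nu(x)=\min\{\max\{0,x\},1\}$ on $\mathbb R$. Its pieces are $0$, $x$, and $1$, so put $s_1=[y>0]$, $s_2=[y>x]$, and $s_3=[y>1]$. A point lies above the graph exactly when $s_1=s_2=1$ or $s_3=1$. Hence
$$[y>\nu(x)]=s_1s_2+s_3-s_1s_2s_3.$$
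The relation $(1-s_1)s_3=0$ shortens the last product to $s_2s_3$. Replacing each product by the corresponding maximum gives
$$\nu(x)=\max\{0,x\}+1-\max\{x,1\}.$$

## B. Proofs

### B.1. Proof of Lemma 3.1

Let $K\subseteq I$ have $D+1$ elements. Affine functions on $\mathbb R^D$ form a space of dimension $D+1$, so there is a nontrivial relation
$$\lambda_0+\sum_{i\in K}\lambda_ia_i=0.$$
Choose its sign so that the first nonzero coefficient, starting from $\lambda_0$, is positive. Let $S=\{i\in K:\lambda_i>0\}$. No point has $a_i>0$ for all $i\in S$ and $a_i\le0$ for all $i\in K\setminus S$, since there every term of the relation would be nonnegative and one would be positive. Thus
$$\prod_{i\in S}s_i\prod_{i\in K\setminus S}(1-s_i)=0.$$
Multiply by $s_{I\setminus K}$ and expand. The product $s_I$ appears with coefficient $\pm1$ and all other products are shorter. Induction on $|I|$ proves the first claim.

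The indicators of the cells are linearly independent. By (1) and the first claim, they lie in the span of the $s_J$ with $|J|\le D$. This proves the second claim. ∎

### B.2. Proof of Proposition 5.1

On $\mathbb R^{d+1}$ take $a_i(x,y)=y-\ell_i(x)$, so that $s_I=[y>\max_{i\in I}\ell_i(x)]$ for $I\neq\varnothing$.

We claim that $[y>\nu(x)]$ is constant on each cell $C_S$. At a point of $C_S$ it equals $1$ if $\nu(x)=\ell_i(x)$ for some $i\in S$, and it equals $0$ if $\nu(x)=\ell_i(x)$ for some $i\notin S$. These two conditions therefore define disjoint subsets of $C_S$. They cover $C_S$, and by continuity both are closed in $C_S$. Since $C_S$ is convex, hence connected, one of them is empty.

By (1), there are now integers $c_I$ with
$$[y>\nu(x)]=c_\varnothing+\sum_{I\ne\varnothing}c_I\,\Big[y>\max_{i\in I}\ell_i(x)\Big].$$
Fix $x$ and regard both sides as step functions of $y$. Apply the linear functional that sums, over all jumps, the signed size of the jump times its position. It sends constants to $0$ and $[y>u]$ to $u$, so the identity becomes (2).

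For the last assertion, first apply Lemma 3.1 with $D=d+1$ to remove the terms with $|I|>d+1$. ∎

### B.3. Proof of Theorem 5.2

**(N) or (T) implies (P).** In either case $\nu$ is built from the coordinates and real constants by finitely many integer linear combinations and maxima. (A threshold $-\infty$ is simply omitted.) So $\nu$ is continuous. Selecting one argument in every maximum turns each coordinate of $\nu$ into an integral affine function. There are finitely many selections, and at each $x$ one of them gives $\nu(x)$.

**(P) implies (T).** Let $h=M(x_1+\dots+x_d)$, with $M$ a positive integer so large that every $\ell_i+h$ is a tropical monomial. Then $\max_{i\in I}\ell_i=\max_{i\in I}(\ell_i+h)-h$ is tropical rational, and so is the integer combination (2).

**(P) implies (N), with the depth bounds.** Suppose that each coordinate of $\nu$ is an integer combination of maxima of at most $2^k$ integral affine functions. Repeat arguments until each maximum has exactly $2^k$, and list the arguments, one maximum after another, in a vector $z(x)$.

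A *round* replaces each successive pair of entries by its maximum, halving the length of the vector. After $k$ rounds the entries are the desired maxima, and an integer matrix $W$ combines them into $\nu$. With $\sigma(u)=\max\{u,0\}$ we have
$$\max\{u,v\}=\sigma(u-v)+\sigma(v)-\sigma(-v),$$
so round $j$ is a map $V_j\circ\sigma\circ U_j$ with integer matrices $U_j$ and $V_j$. Therefore
$$\nu=(WV_k)\circ\sigma\circ(U_kV_{k-1})\circ\cdots\circ\sigma\circ(U_1z),$$
which is read as $\nu=Wz$ when $k=0$. This is a ReLU network with $k+1$ layers satisfying (a)–(c).

Proposition 5.1 allows $k=\lceil\log_2(d+1)\rceil$, which completes (i). The expression $f-g$ is itself of the required form with $k=\max\{\lceil\log_2r_f\rceil,\lceil\log_2r_g\rceil\}$, which gives (ii). ∎

### B.4. Proof of Theorem 6.1

Suppose that $\nu^{(l-1)}$ is affine on a convex set $C\subseteq\mathbb R^d$. On $C$ the preactivations of layer $l$ agree with affine functions $\rho_1,\dots,\rho_{n_l}$ on $\mathbb R^d$. Put $a_i=\rho_i-t^{(l)}_i$ if the threshold is finite, and $a_i=1$ otherwise. By Lemma 3.1, the cells of these functions cut $C$ into at most $\sum_{j=0}^d\binom{n_l}{j}$ convex sets. On each of them, node $i$ equals $\rho_i$ throughout or equals $t^{(l)}_i$ throughout, so $\nu^{(l)}$ is affine there.

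Start from $\mathbb R^d$ and do this for $l=1,\dots,L-1$. Since the last layer is affine, we obtain a partition of $\mathbb R^d$ into at most $\prod_{l=1}^{L-1}\sum_{j=0}^d\binom{n_l}{j}$ convex sets, on each of which $\nu$ is affine.

It remains to compare these sets with the linear regions. A region $R$ contains a ball. Convex sets without interior lie in hyperplanes, and finitely many hyperplanes cannot cover a ball. So some set $C$ of the partition meets the ball in a set with interior. The affine maps giving $\nu$ on $R$ and on $C$ then coincide, and the maximality of $R$ forces $C\subseteq R$. Two regions containing the same such $C$ have the same affine map and a connected union, so they are equal. Hence there are no more regions than sets in the partition.

The asymptotic bound follows from $\sum_{j=0}^d\binom{n_l}{j}\le(n+1)^d$. ∎
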